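# Sensitivity of single-index dimension reduction to model-consistent observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal Hessian directions (pHd) can be heavily influenced by observations that obey the regression model. We study the computational cost of such observations. The model is single-index in $p$ dimensions, with a known, bounded, continuous, piecewise polynomial link and normal errors of known fixed variance. The sample has polynomial size and every response follows the model. On average only $n$ of the predictor vectors are standard normal, and the rest come from an arbitrary distribution. Let $k_1$ (respectively $k_2$) be the least degree for which only finitely many (respectively none) of the level sets of the link carry a positive quadrature rule for the normal distribution. For even links satisfying a nondegeneracy condition at infinity, weak recovery has sample exponent $(k_1+k_2)/4$, in the following sense. Above this exponent, a polynomial-time trimming procedure finds a direction whose correlation with the index is at least an inverse power of $\log p$. Below it, there is a contamination for which low-degree polynomial tests cannot detect the regression. Without evenness, our upper and lower exponents differ by at most $1/2$. The exponent is unbounded over links for which pHd needs only $p^{1+o(1)}$ uncontaminated observations, although exhaustive least squares is consistent whenever $n\gg p\log p$.

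## 1. Introduction

Moment-based dimension reduction methods, such as sliced inverse regression [16] and principal Hessian directions (pHd, [17]), are fast because they exploit the distribution of the predictors. For the same reason, they can be harmed by observations whose responses are entirely correct. This paper asks how much of that harm is a defect of particular methods and how much is a price of computing quickly.

We work with the single-index model
$$Y=f(\beta^\top X)+\sigma\varepsilon, \tag{1}$$
where $X\in\mathbb R^p$, $\|\beta\|=1$, $\sigma>0$, and $\varepsilon\sim N(0,1)$ is independent of $X$. The vector $\beta$ spans the effective dimension reduction (e.d.r.) space.

Prendergast and Smith [22] derived the influence of a point mass on both versions of pHd. In their Example 4.2 the link is $\cos(2z-\pi/4)$ and the contaminant lies exactly on the regression surface, yet its influence can be large. They also found that outlyingness is a poor guide to influence, and called for robust versions of the method. Earlier, Cook and Nachtsheim [2] had proposed reweighting the predictors towards an elliptical distribution, and Lue [18] had proposed iterative trimming for pHd.

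For normal predictors the computational picture is well understood. Damian, Pillaud-Vivien, Lee and Bruna [3] showed that one integer, the generative exponent $k^*$, gives a sample size $p^{\max(1,k^*/2)}$, with matching statistical query and low-degree lower bounds. For a class of links with $k^*\le2$, Das, Chatterjee and Batra [4] tolerate a constant fraction of arbitrary outliers with nearly linear sample size.

Contamination that only adds correct information is called semi-random or monotone [1]. It can move the threshold for community detection [19], and it can be tolerated by fast algorithms for sparse recovery [13]. Larsen, Pabbaraju and Shetty [15, Open Question 4], who study noiseless classification, ask for techniques that handle it when efficient learning depends on the predictor distribution. For noisy halfspaces, [5] gives evidence that efficient methods pay quadratically for a small informative fraction of the data. These works do not determine the cost of added correct observations as a function of the link.

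Our first aim is to give such a formula. We take $f$ to be known, bounded, continuous and piecewise polynomial, and we allow all but a polynomially small fraction of the predictors to have an arbitrary distribution. The answer is expressed through two integers $k_1\le k_2$, which record the quadrature rules that fit inside level sets of $f$. Under a nondegeneracy condition at infinity, weak recovery is possible in polynomial time above the exponent $(\lceil k_1/2\rceil+\lceil k_2/2\rceil)/2$. Low-degree tests fail below the exponent $(k_1+k_2)/4$. The two agree for even links, the symmetric case in which first-moment methods fail and pHd is usually applied. Our second aim is to show that the upper exponent is attained by trimming with an influence diagnostic.

Several tools are borrowed. Filtering by spectral scores comes from robust statistics [6; 8], and tensor unfolding from [20]. Hiding a quadrature rule along one direction is due to Diakonikolas, Kane and Stewart [7]. We also use the low-degree method [12; 14], moment comparison of normal mixtures as in [24], and Newman's observation [21] that rational functions resolve singularities at very low degree.

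## 2. Principal Hessian directions and Hermite matrices

Write $\gamma_p$ for the $N_p(0,I_p)$ distribution. Let $h_0,h_1,\ldots$ be the Hermite polynomials, orthonormal under $\gamma_1$. With $Z\sim\gamma_p$, define the symmetric tensors
$$H_k(x)=(k!)^{-1/2}E(x+\mathrm iZ)^{\otimes k}.$$
For a unit vector $b$ and a tensor $F$, they satisfy
$$\langle H_k(x),b^{\otimes k}\rangle=h_k(b^\top x),\qquad E_{\gamma_p}\langle H_k(X),F\rangle^2\le\|F\|_F^2. \tag{2}$$
We regard $H_k(x)$ as a $p^{\lfloor k/2\rfloor}\times p^{\lceil k/2\rceil}$ matrix. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ are the operator, Frobenius and Schatten norms.

When $X\sim\gamma_p$, the average Hessian matrix estimated by pHd is $\sqrt2\,E\{YH_2(X)\}$. Under (1) it is a multiple of $\beta\beta^\top$. Our procedure uses weighted matrices $E\{w(X)g(Y)H_k(X)\}$ of the same kind.

For a polynomial $g$, put $\hat g(y)=Eg(y+\mathrm i\sigma Z)$ with $Z\sim\gamma_1$. This is a real polynomial, and
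$$E\{\hat g(Y)\mid X\}=g\{f(\beta^\top X)\} \tag{3}$$
whatever the distribution of $X$.

## 3. Perturbation by model-consistent observations

We observe $N$ independent copies of $(Y,X)$ from (1), where $X$ has distribution
$$\nu=\alpha\gamma_p+(1-\alpha)Q. \tag{4}$$
The distribution $Q$ is unknown and arbitrary, and it may depend on $f$ and $\beta$. The fraction $\alpha$ may tend to zero. We measure sample size by $n=\alpha N$, the expected number of observations from the normal component. Limits are taken as $p\to\infty$, with $f$ and $\sigma$ fixed and known.

**Condition 3.1.** *The link $f$ is nonconstant, bounded and continuous, and it is polynomial on each of finitely many intervals that partition $\mathbb R$.*

The range of such a link is a compact interval $I$. There is also a number $z_*$ such that $f$ is constant on $(-\infty,-z_*]$ and on $[z_*,\infty)$.

If computation is unrestricted, the contamination costs very little.

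**Proposition 3.1.** *Assume Condition 3.1, $N\le p^A$ for a fixed $A$, and $n/(p\log p)\to\infty$. Then least squares over a finite net of the sphere gives $|\hat\beta^\top\beta|\to1$ in probability, uniformly in $\beta$ and $Q$.*

The proof is in Appendix A.6. The net has exponential size. The next definition describes what happens for efficient methods.

**Definition 3.1.** *A rule of degree $k$ is a probability measure with finite support, called its nodes, whose first $k$ moments equal those of $\gamma_1$. Let $T_k$ be the set of $t\in I$ for which $f^{-1}(t)$ contains the nodes of a rule of degree $k$. The quadrature indices of $f$ are*
$$k_1=\min\{k\ge1:T_k\text{ is finite}\},\qquad k_2=\min\{k\ge1:T_k\text{ is empty}\}.$$

Put $\mathbf h_k=(h_1,\ldots,h_k)^\top$. Then $t\in T_k$ exactly when the origin belongs to
$$\mathcal C_k(t)=\operatorname{conv}\{\mathbf h_k(z):f(z)=t\}.$$
Under Condition 3.1 the indices have the following properties.

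i) $k_1\le k_2$. Also $k_2\ge2$, since the point mass at zero is a rule of degree one.

ii) $k_2<\infty$. Otherwise there are rules of increasing degree on each of which $f$ is constant. They converge weakly to $\gamma_1$, which forces $\operatorname{var}_{\gamma_1}f=0$.

iii) If $f$ is even, both indices are even. Indeed $T_1=I$, and symmetrizing a rule shows that $T_{2j+1}=T_{2j}$.

## 4. Influence on the sample size needed for weak recovery

The hull $\mathcal C_k(t)$ is compact except at the limiting values $t=f(\pm\infty)$. For the upper bound we exclude a boundary case at these values.

**Condition 4.1.** *For $t=f(\infty)$ and $t=f(-\infty)$, the origin is not in the closure of $\mathcal C_{k_2}(t)$.*

*Remark* 4.1. The condition holds if $f$ takes neither limiting value on $[-1,1]$, because $h_2$ is then bounded below by a positive constant on both level sets. For any $f$ satisfying Condition 3.1, it also holds for $z\mapsto f(az+b)$ for almost every $(a,b)$ (Appendix A.7).

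The following theorems are proved in Appendices A.1–A.5.

**Theorem 4.1.** *Assume Conditions 3.1 and 4.1. Put $m_j=\lceil k_j/2\rceil$, and fix $\eta\in(0,1)$ and $A>0$. There are a constant $C$ and a randomized polynomial-time estimator $\hat\beta$, with $\|\hat\beta\|=1$, such that if*
$$N\le p^A\quad\text{and}\quad n\ge p^{(m_1+m_2)/2+\eta},$$
*then $|\hat\beta^\top\beta|\ge(\log p)^{-C}$ with probability $1-o(1)$, uniformly in $\beta$ and $Q$.*

We call this conclusion weak recovery. A random direction has correlation of order $p^{-1/2}$. Running time is counted in real arithmetic, with singular value decompositions allowed.

**Theorem 4.2.** *Assume Condition 3.1 and fix $\eta\in(0,1)$. Let*
$$N=\lceil p^{(k_2-\eta)/2}\rceil,\qquad \alpha=p^{(k_1-k_2)/4-\eta/2},$$
*so that $n\ge p^{(k_1+k_2)/4-\eta}$. For all large $p$ there are contaminations $Q_\beta$, under which the marginal law of $Y$ does not depend on $\beta$, with the following property.*

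*Let $P_1$ be the law of the sample when $\beta$ is uniform on the sphere. Let $P_0$ be the law of $N$ independent pairs in which $Y$ has that same marginal law and $X\sim\gamma_p$ is independent of $Y$. Then*
$$|E_1T-E_0T|\le o(1)\,(\operatorname{var}_0T)^{1/2}$$
*uniformly over all polynomials $T$ of total degree at most $p^{\eta/(2k_2)}$ in $x_1,\ldots,x_N$, whose coefficients are arbitrary square-integrable functions of $y_1,\ldots,y_N$.*

**Corollary 4.1.** *Under Conditions 3.1 and 4.1, the exponents $(m_1+m_2)/2$ and $(k_1+k_2)/4$ in these theorems differ by at most $1/2$. They are equal whenever $k_1$ and $k_2$ are even, and in particular for every even link.*

*Remark* 4.2. Weak recovery would solve the testing problem of Theorem 4.2. Compute $\hat\beta$ from half of the sample, and average $h_{k_2}(\hat\beta^\top x_i)$ over the other half. The conditional variance is $O(1/N)$. The conditional mean is zero under $P_0$ and $(\hat\beta^\top\beta)^{k_2}Eh_{k_2}(\beta^\top X)$ under $P_1$. In our construction the last expectation has a nonzero limit, because $T_{k_2}$ is empty. Theorem 4.2 itself is unconditional. Reading it as a barrier for all polynomial-time methods relies on the usual low-degree heuristic [12; 14].

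The formula can be understood as follows. Most contaminants have their index values on a rule of degree $k_2-1$ inside one level set. Their responses are pure noise, and their predictors escape notice until $N\approx p^{k_2/2}$. A smaller group, spread over an interval of levels, cancels the signal of the normal observations in all degrees below $k_1$. What remains is a signal of size $n$ against spectral noise of size $\sqrt N\,p^{k_1/4}$.

The average Hessian is nonzero in each example below, so pHd needs only $p^{1+o(1)}$ uncontaminated observations. Calculations are in Appendix A.7.

*Example* 4.1. Let $f(z)=\min\{(|z|-b)_+,1\}$ with $b>1$, and let $\xi_j$ be the largest zero of $h_j$. If $\xi_j\le b<\xi_{j+1}$, then $k_1=2$ and $k_2=2j$, so the exponent is $(j+1)/2$. It equals $3/2$ for $b<\sqrt3$, and it rises by $1/2$ each time $b$ reaches another $\xi_j$. Thus the exponent is unbounded, even among monotone functions of $z^2$.

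*Example* 4.2. Let $f(z)=\min\{|z^2-1|,2\}$. Then $k_1=k_2=4$ and the exponent is $2$. Here the lower bound uses a sample only $p^{\eta/2}$ times larger than its normal part.

*Example* 4.3. The link $\cos(2z-\pi/4)$ of [22] is not piecewise polynomial, but the lower bound applies to it through Proposition A.1. Six of its zeros carry a rule of degree five. Hence, for every fixed $\sigma>0$, model-consistent contamination defeats low-degree tests even when $n=p^{3-\eta}$.

## 5. Sample based trimming

### *5.1. Response transformations*

Given polynomials $c_1,\ldots,c_K$, write
$$\Psi(z)=\sum_{k=1}^Kc_k\{f(z)\}h_k(z).$$
We choose the $c_k$ so that $\Psi$ is positive, or nearly nonnegative, on the whole line. Added observations then cannot cancel the signal. Put $J_p=\eta\log p/(16\log\log p)$.

**Lemma 5.1.** *Assume Condition 3.1 and let $p$ be large.*

*(i) Under Condition 4.1, with $K=k_2$, there are fixed polynomials with $|c_k|\le1$ on $I$ and $\inf_z\Psi(z)>0$.*

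*(ii) With $K=k_1$ and $\delta_0=p^{-k_2}$, there are $\tau=(\log p)^{-C}$ and polynomials $\omega_0,c_1,\ldots,c_K$ of degree at most $J_p$ such that*
$$0\le\omega_0\le1\ \text{ and }\ |c_k|\le\omega_0+\delta_0\ \text{ on }I,\qquad \Psi(z)\ge\tau[\omega_0\{f(z)\}-\delta_0]\ \text{ on }\mathbb R.$$
*Moreover, $\omega_0\ge p^{-o(1)}$ on a fixed subinterval of $I$ of positive length.*

### *5.2. The diagnostic and the trimming procedure*

The procedure has the following inputs:

- a fixed integer $K$, with $m=\lceil K/2\rceil$;
- numbers $\delta\in(0,1]$ and $\tau=(\log p)^{-C}$;
- polynomials $\omega,c_1,\ldots,c_K$ of degree at most $J_p$, with $\delta\le\omega\le2$ and $|c_k|\le\omega$ on $I$;
- a weight function $w_0:\mathbb R^p\to[0,1]$ that vanishes when $\|x\|^2>2p$;
- half of the sample, independent of $w_0$.

Let $\phi(x)$ be the vector of orthonormal Hermite polynomials of degree at most $m$ in $p$ variables, including the constant. Write $t=f(\beta^\top X)$. For a weight $w$, define
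$$M_k(w)=E_\nu\{w\,c_k(t)H_k\},\qquad S(w)=E_\nu\{w\,\omega(t)\phi\phi^\top\},\qquad R(w)=E_\nu\{w\,\omega(t)\}.$$
Fix an even integer $q\ge64m/\eta$. Put $d=(K+1)(p+1)^m$ and $\kappa=d^{-1/q}$. Form the block diagonal matrix and its norm
$$B(w)=M_1(w)\oplus\cdots\oplus M_K(w)\oplus\kappa S(w),\qquad \Phi(w)=\|B(w)\|_q.$$
Both dimensions of $B$ are at most $d$. By (3), replacing $c_k(t)$ and $\omega(t)$ with $\hat c_k(Y)$ and $\hat\omega(Y)$ gives unbiased sample averages $\hat M_k$, $\hat B$ and $\hat R$. Write $\hat\Phi=\|\hat B\|_q$, and set
$$L=\log^3p,\qquad s=\frac{\kappa^4}{\log p},\qquad T=\lceil s^{-1}\log^2p\rceil,\qquad \theta=\frac{\tau}{32KL}.$$

Divide the half sample into $T$ batches of size $\lfloor N/(2T)\rfloor$. Starting from $w=w_0$, carry out the following steps with each batch in turn.

1. Compute $\hat B$ and $\hat R$ at the current weight. Stop if $\hat\Phi\le3L\hat R$ or $\hat B=0$.
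2. Let $F=F_1\oplus\cdots\oplus F_K\oplus F_0$ be the gradient of $\|\cdot\|_q$ at $\hat B$, namely $F=\hat B(\hat B^\top\hat B)^{q/2-1}/\hat\Phi^{q-1}$. Define
$$\operatorname{Inf}(x)=\sum_{k=1}^K|\langle F_k,H_k(x)\rangle|+\kappa|\phi(x)^\top F_0\phi(x)|.$$
3. Replace $w(x)$ with $w(x)[1-s\,\mathbf 1\{\operatorname{Inf}(x)>L\}]$.

Apart from the factor $w\omega$, the diagnostic bounds the expected first-order effect on $\hat\Phi$ of adding mass at a model-consistent observation with predictor $x$. It is a function of $x$ alone, so trimming preserves (1) in later batches.

If the procedure stops at Step 1, delete from each $\hat M_k$ all singular values below $\theta\hat\Phi$. Rearrange the resulting tensor as a $p\times p^{k-1}$ matrix $U_k$. Return the current weight and
$$\Gamma=\sum_{k:\,U_k\ne0}U_kU_k^\top/\|U_k\|_F^2.$$
If it never stops, return the last weight and $\Gamma=0$.

**Lemma 5.2.** *The returned weight satisfies $w\le w_0$ and $E_{\gamma_p}(w_0-w)=O(1/\log p)$. Suppose that $N\le p^A$ and that a number $r$ satisfies $\delta rN\ge p^{m+\eta/2}$. Then, with probability $1-o(1)$, uniformly in $\beta$, $\nu$ and $w_0$,*
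$$R(w)\ge r\ \text{ and }\ E_\nu\{w(X)\Psi(\beta^\top X)\}\ge\tfrac12\tau R(w)\quad\Longrightarrow\quad\beta^\top\Gamma\beta\ge\theta^q.$$

### *5.3. The estimator*

The representation (4) remains valid if $\alpha$ is decreased. We may therefore take $\alpha=p^{(m_1+m_2)/2+\eta}/N$. Put
$$r_1=p^{m_2+\eta/2}/N,\qquad r_2=\alpha p^{-\eta/4}.$$

The first run uses the first half of the sample and the polynomials of Lemma 5.1(i). It has $\omega=\delta=1$, $\tau=1/\log p$ and $w_0=\mathbf 1\{\|x\|^2\le2p\}$.

The second run starts from the weight returned by the first. It uses the other half of the sample and the polynomials and $\tau$ of Lemma 5.1(ii), with
$$\delta=\min\{1,r_2/(4r_1)\},\qquad \omega=\omega_0+\delta.$$
Since $\delta\ge\delta_0$ for large $p$, these are valid inputs.

Let $\Gamma^{(1)}$ and $\Gamma^{(2)}$ be the returned matrices. Draw $g\sim N_p(0,\Gamma^{(1)}+\Gamma^{(2)})$ and put $\hat\beta=g/\|g\|$, choosing any unit vector if $g=0$.

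The first run either finds a useful direction or reduces the effective sample to fewer than $p^{m_2+\eta/2}$ observations, while retaining nearly all of the normal ones. In the latter case the second run succeeds.

## 6. Conclusion

For even links satisfying Conditions 3.1 and 4.1, we have matched a polynomial-time method for weak recovery with a low-degree lower bound. The common exponent depends on the quadrature rules contained in the level sets of the link. It does not depend on the fixed error variance. The sensitivity to model-consistent observations reported in [22] thus reflects an obstacle that extends well beyond pHd, although it disappears with unlimited computation.

The results are asymptotic and the constants may be large. They assume that the link, the error variance, and the mean and covariance of the normal component are known. We have not determined the exponent for constant correlation or for consistent estimation, which may be larger. The gap for odd quadrature indices also remains open.

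## Appendix A: Technical details

### *A.1. Preliminaries*

Positive constants $c$ and $C$ may change from line to line. They may depend on $f$, $\sigma$, $\eta$ and $A$, but not on $p$, $\beta$ or $Q$.

We use the matrix Bernstein inequality [23, Theorem 1.6]. Let $W_i$ be independent centred $d_1\times d_2$ matrices with $\|W_i\|\le u$, and suppose that $\|\sum EW_iW_i^\top\|$ and $\|\sum EW_i^\top W_i\|$ are at most $v$. Then
$$P\Big(\Big\|\sum W_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+ux/3}\Big). \tag{5}$$

Let $\lambda$ be a finite measure on $\{\|x\|^2\le2p\}$ and put $S_\lambda=\int\phi\phi^\top d\lambda$. For $k\le2m$, unit vectors $a,b$, and $x$ in this ball, we claim that
$$\begin{gathered}\|\phi(x)\|^2+\|H_k(x)\|\le Cp^m,\qquad \int|a^\top H_kb|\,d\lambda\le C\|S_\lambda\|,\\ \int\big(\|H_kb\|^2+\|H_k^\top a\|^2\big)\,d\lambda\le Cp^m\|S_\lambda\|.\end{gathered} \tag{6}$$
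The bound on $\|\phi\|^2=\sum_{j\le m}\|H_j\|_F^2$ follows from the definition of $H_j$.

For the other bounds, put $g_a=\langle H_{\lfloor k/2\rfloor},a\rangle$ and $g_b=\langle H_{\lceil k/2\rceil},b\rangle$. The generating functions $e_u(x)=\exp(u^\top x-\|u\|^2/2)$ satisfy $e_{u+v}=e_ue_v\exp(-u^\top v)$. Comparing coefficients gives
$$a^\top H_kb=\binom{k}{\lfloor k/2\rfloor}^{-1/2}\sum_{j\ge0}\frac{(-1)^j}{j!}\langle\nabla^jg_a,\nabla^jg_b\rangle.$$
Hence $|a^\top H_kb|\le\Delta_a\Delta_b$, where $\Delta_a^2=\sum_j\|\nabla^jg_a\|_F^2$. The function $\Delta_a^2$ is a sum of squares of polynomials of degree at most $m$, and its normal expectation is at most $C$. Thus $\int\Delta_a^2d\lambda\le C\|S_\lambda\|$ and $\Delta_a^2\le C\|\phi\|^2$. The same holds for $\Delta_b$, and (6) follows.

### *A.2. Proof of Lemma 5.1*

*(i)* Write $\mathbf h=\mathbf h_{k_2}$. For every $t\in I$ the origin lies outside the closure of $\mathcal C_{k_2}(t)$. So there is a vector $v_t$ with $v_t^\top\mathbf h\ge3$ on $f^{-1}(t)$.

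By compactness of $[-z_*,z_*]$, there is a neighbourhood $O_t$ of $t$ such that $v_t^\top\mathbf h(z)\ge2$ whenever $|z|\le z_*$ and $f(z)\in O_t$. Shrink $O_t$ so that it contains no limiting value of $f$ other than possibly $t$. The inequality then holds for every $z$ with $f(z)\in O_t$.

A partition of unity gives a continuous function $v$ on $I$ with $v\{f(z)\}^\top\mathbf h(z)\ge2$ for all $z$. Approximate $v$ uniformly by a vector polynomial that agrees with it at $f(\pm\infty)$. A sufficiently close approximation keeps the lower bound $1$. Rescaling proves (i).

*(ii)* Write $\mathbf h=\mathbf h_{k_1}$. Let $\mathcal E\subset I$ be a finite set containing $T_{k_1}$, the values $f(\pm\infty)$ and the endpoints of $I$. For $t\in I\setminus\mathcal E$, let $y(t)$ be the point of $\mathcal C_{k_1}(t)$ nearest the origin, and put $v(t)=2y(t)/\|y(t)\|^2$. Then $v(t)^\top\mathbf h\ge2$ on $f^{-1}(t)$.

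The function $v$ is semialgebraic. It is therefore continuous off a finite set, and each coordinate satisfies a nonzero squarefree polynomial equation $P(t,v_j)=0$; see [9]. Add to $\mathcal E$ the discontinuities, and the zeros in $I$ of the leading coefficients and discriminants of these equations. Write $\rho(t)=\operatorname{dist}(t,\mathcal E)$. About each $t\in I\setminus\mathcal E$, the function $v$ now extends holomorphically to a disc of radius $c\rho(t)$. The usual bound for the roots of a polynomial shows that its norm on this disc is at most $C\rho(t)^{-C}$.

Let $\varrho=(\log p)^{-b}$, where the constant $b$ will be chosen below. Put $l=\log(1/\varrho)$ and $I_\varrho=\{t\in I:\rho(t)\ge\varrho\}$. Cover $I_\varrho$ by $O(l)$ intervals with centres $t_i\in I_\varrho$ and radii $u_i=c\rho(t_i)/6$. Let $P_i$ be a Taylor polynomial of $v$ at $t_i$. By Cauchy's estimates, a degree $O(l)$ suffices to give
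$$\|P_i-v\|\le\varrho\ \text{ when }|t-t_i|\le3u_i,\qquad \|P_i\|\le e^{Cl^2}\ \text{ on }I.$$

Put $s_i(t)=\{1+(t-t_i)^2/u_i^2\}^{-j}$ with $j=\lceil C'l^2\rceil$. On $I_\varrho$ we have $\sum_is_i\ge2^{-j}$, while $s_i\le10^{-j}$ when $|t-t_i|>3u_i$. If $C'$ is large, it follows that
$$\Big\|\sum_is_iP_i\Big/\sum_is_i-v\Big\|\le2\varrho\quad\text{on }I_\varrho.$$
This ratio equals $a/a_0$ for the polynomials
$$a=\sum_iP_i\prod_{i'\ne i}s_{i'}^{-1},\qquad a_0=\sum_i\prod_{i'\ne i}s_{i'}^{-1}\ge1.$$
They have degree $O(l^3)$, and on $I$ they are bounded by $e^{O(l^4)}=p^{o(1)}$.

Let $H=1+\max_{|z|\le z_*}\|\mathbf h(z)\|$. For large $p$ and a suitable $\tau=(\log p)^{-C}$, whenever $t=f(z)\in I_\varrho$ we have
$$a(t)^\top\mathbf h(z)\ge a_0(t),\qquad \tau\|a(t)\|\le a_0(t). \tag{7}$$

It remains to suppress the levels near $\mathcal E$. Put
$$\pi(t)=\prod_{e\in\mathcal E}\frac{(t-e)^2}{|I|^2},\qquad \ell=\Big\lfloor\frac{J_p}{4|\mathcal E|}\Big\rfloor,\qquad W=\sup_I(a_0+H\|a\|)=p^{o(1)},$$
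and define
$$\omega_0=\pi^\ell a_0/W,\qquad (c_1,\ldots,c_K)^\top=\tau\pi^\ell a/W.$$
These have degree at most $J_p$ for large $p$, and $0\le\omega_0\le1$ on $I$. On $I_\varrho$ the required inequalities follow from (7).

On $I\setminus I_\varrho$ we have $\pi^\ell\le(\varrho/|I|)^{2\ell}\le\delta_0$, provided $b$ is large enough. There $\omega_0+H\|(c_k)\|/\tau\le\delta_0$, which gives the bound on $c_k$ and the bound on $\Psi(z)$ for $|z|\le z_*$. For $|z|>z_*$ we have $\pi\{f(z)\}=0$, so both $\Psi(z)$ and $\omega_0\{f(z)\}$ vanish. Finally, on a fixed closed interval in $I\setminus\mathcal E$ we have $\omega_0\ge c^\ell/W=p^{-o(1)}$. ∎

### *A.3. Proof of Lemma 5.2*

*Loss of normal mass.* The gradient $F$ satisfies $\langle F,\hat B\rangle=\hat\Phi$ and $\|F\|_{q/(q-1)}=1$. Thus $\|F_k\|_F\le1$ and $\|F_0\|_1\le d^{1/q}$. By (2), $E_{\gamma_p}\operatorname{Inf}\le K+1$. Markov's inequality bounds the total normal mass removed by $Ts(K+1)/L=O(1/\log p)$.

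*Sampling error.* A polynomial $g$ of degree $J\le J_p$ that is bounded by $2$ on $I$ has coefficients at most $C^{J+1}$. Therefore
$$|\hat g(y)|\le\{C(1+|y|+\sqrt J)\}^{J+1}.$$
When $|\varepsilon|\le\log p$, this is at most $V=p^{\eta/16+o(1)}$. In the analysis, multiply each summand by $\mathbf 1\{|\varepsilon_i|\le\log p\}$. With probability $1-o(1)$ this changes no summand. By Cauchy–Schwarz and (6), it changes each expectation by less than any fixed power of $1/p$.

Condition on the earlier batches, and suppose that the current weight has $R\ge r$. Since $R$ is a diagonal entry of $S$, we have $\|S\|\ge r\ge1/N$. Let $N'$ be the batch size. We have $w^2\le w\omega/\delta$, so (6) allows us to apply (5) to each block with
$$u=CVp^m,\qquad v=CN'V^2p^m\|S\|/\delta.$$
Outside an event of probability $Cd\exp(-c\log^2p)$,
$$\|\hat B-B\|\le CV\log^2p\,\bigg\{\Big(\frac{p^m\|S\|}{\delta N'}\Big)^{1/2}+\frac{p^m}{N'}\bigg\}.$$

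The choice of $q$ gives $\kappa^{-8}\le Cp^{\eta/8}$. The hypothesis on $r$ gives
$$\frac{p^m}{\delta rN'}\le p^{-\eta/2+o(1)}\kappa^{-4}=o(1).$$
Hence $\|\hat B-B\|\le p^{-3\eta/16+o(1)}\kappa^{-2}\|S\|$. Using $\|\cdot\|_q\le\kappa^{-1}\|\cdot\|$ and $\kappa\|S\|\le\Phi$, we obtain
$$\|\hat B-B\|_q\le p^{-\eta/16+o(1)}s\Phi,\qquad |\hat R-R|\le p^{-\eta/16+o(1)}\Phi. \tag{8}$$
By a union bound, with probability $1-o(1)$ these hold in every round in which $R\ge r$.

Work on this event, and assume that the returned weight has $R\ge r$. The weights decrease, so (8) holds in every round. In particular $\hat B\ne0$.

*Descent.* Let $X$ and $Y$ be matrices with $\|Y\|_q\le\|X\|_q$, and let $F$ be the gradient of the norm at $X$. Expand $\operatorname{tr}\{(X+Y)^\top(X+Y)\}^{q/2}$, apply Hölder's inequality to the terms of order at least two in $Y$, and use concavity of the $q$th root. This gives
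$$\|X+Y\|_q\le\|X\|_q+\langle F,Y\rangle+2^q\|Y\|_q^2/\|X\|_q. \tag{9}$$

Consider a round that does not stop. By (8), $LR\le\{1/3+o(1)\}\Phi$. Put $w^-=w\,\mathbf 1\{\operatorname{Inf}\le L\}$, so that the new weight is $w^+=(1-s)w+sw^-$. Since $|c_k|\le\omega$, the definition of the diagnostic and (6) give
$$\langle F,B(w^-)\rangle\le LR,\qquad \|B(w^-)\|_q\le C\kappa^{-1}\|S(w)\|\le C\kappa^{-2}\Phi.$$
Apply (9) with $X=\hat B$ and $Y=s\{B(w^-)-\hat B\}$. The quadratic term is $O(s^2\kappa^{-4}\Phi)=o(s\Phi)$. Also $B(w^+)=X+Y+(1-s)(B-\hat B)$. By (8),
$$\Phi(w^+)\le(1-s)\Phi+sLR+o(s\Phi)\le(1-s/2)\Phi.$$
If all $T$ rounds were of this kind, the final value of $\Phi$ would be at most $p^C\exp(-\tfrac12\log^2p)$. This contradicts $\Phi\ge\kappa R\ge\kappa/N$. The procedure therefore stops, and by (8) it does so with $\Phi\le4LR$.

*Extraction.* By (2), $E_\nu(w\Psi)=\sum_k\langle M_k,\beta^{\otimes k}\rangle$. If this is at least $\tau R/2$, then some $k$ satisfies
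$$\langle M_k,\beta^{\otimes k}\rangle\ge\frac{\tau\Phi}{8KL}=4\theta\Phi.$$
Since $\theta$ is an inverse power of $\log p$ up to a constant, (8) gives $\langle\hat M_k,\beta^{\otimes k}\rangle\ge3\theta\hat\Phi$. As a matrix, $\beta^{\otimes k}$ has rank one and norm one. Deleting the small singular values therefore lowers this inner product by at most $\theta\hat\Phi$, and so $\|U_k^\top\beta\|\ge2\theta\hat\Phi$.

The retained singular values are at least $\theta\hat\Phi$, and their $q$th powers sum to at most $\hat\Phi^q$. Hence $\|U_k\|_F^2\le\theta^{2-q}\hat\Phi^2$. It follows that $\beta^\top\Gamma\beta\ge\theta^q$. ∎

### *A.4. Proof of Theorem 4.1*

Lemma 5.2 applies to the first run with $r=r_1$. For that run, $R(w)=E_\nu w$ and $\Psi\ge\tau$ everywhere when $p$ is large. Thus, with probability $1-o(1)$, either $\beta^\top\Gamma^{(1)}\beta\ge(\log p)^{-C}$ or the returned weight has $\nu$-mass below $r_1$.

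The lemma applies to the second run with $r=r_2$, because
$$\delta r_2N=\min\big\{p^{(m_1+m_2)/2+3\eta/4},\ \tfrac14p^{m_1+\eta}\big\}\ge p^{m_1+\eta/2}.$$
Suppose that the first run left mass below $r_1$, and let $w$ be the weight returned by the second. Then $E_\nu w<r_1$ and $E_{\gamma_p}w=1-o(1)$.

The preimage under $f$ of the interval in Lemma 5.1(ii) has fixed positive normal probability. Hence
$$R_0:=E_\nu\{w\,\omega_0(t)\}\ge\alpha E_{\gamma_p}\{w\,\omega_0(t)\}\ge\alpha p^{-o(1)}\ge r_2.$$
Also $\delta_0E_\nu w\le\delta E_\nu w\le r_2/4\le R_0/4$. Therefore
$$r_2\le R(w)\le\tfrac54R_0,\qquad E_\nu(w\Psi)\ge\tfrac34\tau R_0\ge\tfrac12\tau R(w).$$
Lemma 5.2 now gives $\beta^\top\Gamma^{(2)}\beta\ge(\log p)^{-C}$.

In either case, conditionally on the sample, $\beta^\top g$ is normal with variance at least $(\log p)^{-C}$, and $E\|g\|^2\le k_1+k_2$. With probability $1-o(1)$ we have $|\beta^\top g|\ge(\log p)^{-C/2-1}$ and $\|g\|\le\log p$. This proves the bound on the correlation.

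There are polynomially many rounds, and all matrices have polynomial size. Each weight is evaluated from the stored matrices $F$. The response transformations do not depend on the data and are computed in advance. The running time is therefore polynomial. ∎

### *A.5. Proof of Theorem 4.2*

Call $z$ *regular* if $f$ is continuously differentiable near $z$ and $f'(z)\ne0$.

**Proposition A.1.** *Let $f$ be bounded and Lipschitz, and let $1\le a\le b$ be integers with $b\ge2$. Suppose that some level set contains the nodes of a rule of degree $b-1$. If $a\ge2$, suppose also that some level set contains the nodes of a rule of degree $a-1$ that has exactly $a$ nodes, all regular. Then the conclusion of Theorem 4.2 holds with $(a,b)$ in place of $(k_1,k_2)$.*

*Proof.* Put $J=\lceil2b\log p/\log\log p\rceil$. We first construct a positive measure $\rho$, with mass $p^{o(1)}$ and support in a fixed compact set, such that
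$$\int g(f)h_k\,d(\gamma_1+\rho)=0\qquad\text{for }1\le k<a\text{ and }\deg g\le J. \tag{10}$$
If $a=1$, take $\rho=0$.

Otherwise the nodes extend to distinct continuous solutions $z_1(t),\ldots,z_a(t)$ of $f(z)=t$ on a closed interval $U$ of positive length. The matrix $\mathsf V(t)=[h_k\{z_l(t)\}]_{0\le k<a,\,1\le l\le a}$ is continuous and invertible. After shrinking $U$, the entries of $\mathsf V(t)^{-1}(1,0,\ldots,0)^\top$ are bounded below by a positive constant.

Let $\ell_0,\ell_1,\ldots$ be the orthonormal Legendre polynomials of $U$. On the range of $f$ they satisfy $|\ell_i|\le C^{i+1}$. Define
$$g_k(t)=\sum_{i\le J}\ell_i(t)\int\ell_i(f)h_k\,d\gamma_1.$$
Then $|g_k|\le C^J$ on $U$, and $\int_Ug\,g_k\,dt=\int g(f)h_k\,d\gamma_1$ whenever $\deg g\le J$. For a large constant $C'$, the vector
$$u(t)=\mathsf V(t)^{-1}\big((C')^J,-g_1(t),\ldots,-g_{a-1}(t)\big)^\top$$
has positive entries. Let $\rho$ put mass $u_l(t)\,dt$ at $z_l(t)$, for $t\in U$ and $1\le l\le a$. It satisfies (10), and its mass is $(C')^J|U|=p^{o(1)}$.

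Let $\mu_0$ be the rule of degree $b-1$, convolved with the uniform distribution on $[-p^{-b},p^{-b}]$. (The smoothing keeps the construction from resting on exactly discrete index values.) Put $\alpha'=\alpha\{1+\rho(\mathbb R)\}=\alpha p^{o(1)}$, which tends to zero, and
$$\mu=\alpha(\gamma_1+\rho)+(1-\alpha')\mu_0.$$
Let $\beta^\top X\sim\mu$, and let the component of $X$ orthogonal to $\beta$ be independent standard normal. This distribution has the form (4), and the law of $Y$ does not depend on $\beta$.

Put $\zeta_k(Y)=E\{h_k(\beta^\top X)\mid Y\}$ and $\lambda_k^2=E\zeta_k^2$. Let $\bar t=\int f\,d\mu$, and let $\varphi_\sigma$ be the error density. By Jensen's inequality, the density of $Y$ is at least $c\varphi_\sigma(y-\bar t)$. Expanding $\varphi_\sigma(y-t)/\varphi_\sigma(y-\bar t)$ in Hermite polynomials gives
$$\lambda_k^2\le C\sum_{i\ge0}\frac{1}{\sigma^{2i}\,i!}\Big\{\int(f-\bar t)^ih_k\,d\mu\Big\}^2.$$

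For $1\le k<b$, the contribution of $\mu_0$ to the $i$th integral is at most $C^{i+1}p^{-b}$ in absolute value, since it would vanish without smoothing. The contribution of $\alpha(\gamma_1+\rho)$ is at most $C^{i+1}\alpha'$, and by (10) it vanishes when $k<a$ and $i\le J$. Moreover, $\sum_{i>J}C^i/i!=p^{-2b+o(1)}$.

For every $k$ we also have $\lambda_k^2\le\int h_k^2d\mu\le C$. This uses Cramér's inequality $|h_k(z)|\le Ce^{z^2/4}$, which holds uniformly in $k$ [11], on the compactly supported part of $\mu$. Altogether,
$$\lambda_k^2\le\begin{cases}p^{-b},&1\le k<a,\\ \alpha^2p^{o(1)}+p^{-b},&a\le k<b,\\ C,&k\ge b.\end{cases} \tag{11}$$

The remaining calculation is standard; compare [3; 14]. Put $D=p^{\eta/(2b)}$. Every statistic $T$ under consideration satisfies $E_1T=E_0(T\mathcal L)$, where
$$\mathcal L=\sum_{j_1+\cdots+j_N\le D}E_\beta\prod_{i=1}^N\zeta_{j_i}(y_i)h_{j_i}(\beta^\top x_i).$$
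For independent uniform directions, $0\le E(\beta^\top\beta')^j\le(j/p)^{j/2}$. Orthogonality therefore gives
$$E_0\mathcal L^2=\sum_{j_1+\cdots+j_N\le D}E(\beta^\top\beta')^{j_1+\cdots+j_N}\prod_i\lambda_{j_i}^2\le\exp\Big\{N\sum_{k\ge1}\lambda_k^2(D/p)^{k/2}\Big\}.$$
By (11), the expression in braces is at most
$$CN\big\{p^{-b}+\alpha^2p^{o(1)}(D/p)^{a/2}+(D/p)^{b/2}\big\}=O(p^{-\eta/4}).$$
Since $E_0\mathcal L=1$, Cauchy–Schwarz gives $|E_1T-E_0T|^2\le(E_0\mathcal L^2-1)\operatorname{var}_0T$. This proves the proposition. ∎

To deduce Theorem 4.2, take $a=k_1$ and $b=k_2$. The first hypothesis holds by the definition of $k_2$. For the second, suppose that $k=k_1-1\ge1$, so that $T_k$ is infinite.

Remove from $I$ the finitely many values that $f$ takes at breakpoints and at zeros of $f'$. On each remaining interval, the level set consists of finitely many regular analytic branches $z_l(t)$. Each solves $P_l(z)=t$ for a nonconstant polynomial $P_l$.

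By Carathéodory's theorem, each level in $T_k$ carries a rule of degree $k$ with at most $k+1$ nodes. If the rule has $j\le k$ nodes, lying on branches $z_1,\ldots,z_j$, then
$$G(t):=E\prod_{l=1}^j\{Z-z_l(t)\}=0,\qquad Z\sim\gamma_1.$$
The algebraic function $G$ is not identically zero. To see this, continue the branches along a complex path to infinity that avoids the critical values of the $P_l$. Every $|z_l|$ tends to infinity, and so $G/\prod_l(-z_l)\to1$.

Thus $G$ has finitely many zeros, and there are only finitely many choices of branches. Since $T_k$ is infinite, some level carries a rule of degree $k$ with exactly $k+1$ regular nodes. ∎

### *A.6. Proof of Proposition 3.1*

Discard the observations with $\|x_i\|^2>2p$. Minimize the residual sum of squares over an $(Np)^{-1}$-net of the sphere with at most $e^{Cp\log p}$ points. For $b$ in the net, let $\Delta_b$ be the vector with entries $f(b^\top x_i)-f(\beta^\top x_i)$. Since $f$ is Lipschitz, some $b$ has $\|\Delta_b\|\le C$.

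Conditionally on the predictors, a union bound shows that $|\langle\varepsilon,\Delta_b\rangle|\le C(p\log p)^{1/2}\|\Delta_b\|$ for all $b$, with probability $1-o(1)$. Comparing residual sums of squares then gives $\|\Delta_{\hat\beta}\|^2\le Cp\log p$.

With probability $1-o(1)$, at least $n/2$ observations come from the normal component and none of them is discarded. Apply Hoeffding's inequality [10] to these observations, with a union bound over the net. It shows that $E_{\gamma_p}\{f(\hat\beta^\top X)-f(\beta^\top X)\}^2\to0$ in probability. By the Hermite expansion of $f$, this expectation is at least $2(1-|\hat\beta^\top\beta|)\operatorname{var}_{\gamma_1}f$. ∎

### *A.7. Details for Remark 4.1 and the examples*

*Remark 4.1.* Fix $k$ and a limiting value $t$. Let $\mathcal M$ be the closed convex hull of $\{(z,\ldots,z^k):f(z)=t\}$. If Condition 4.1 fails for $f(az+b)$ at this degree and level, the moment vector of $N(b,a^2)$ lies on the boundary of $\mathcal M$.

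The set of $(a,b)$ with this boundary property is semialgebraic. If it had positive measure, it would contain an open set. A supporting hyperplane would then give a nonzero polynomial $g$ such that $u(b,s)=Eg(b+\sqrt sZ)$ is nonnegative on an open set and vanishes at an interior point. Now $u$ is a polynomial solution of the heat equation, so the strong minimum principle forces $u\equiv0$. This contradicts $u(\cdot,0)=g$. A countable union over $k$ and the two limiting values completes the argument.

*Example 4.1.* Only the level set $[-b,b]$ carries a rule of degree two, so $k_1=2$. It contains the nodes of the $j$-point Gauss rule, which has degree $2j-1$.

Suppose that it carried a rule of degree $2j$. After symmetrization this rule has degree $2j+1$. The polynomial $h_{j+1}(z)^2/(\xi_{j+1}-z)$ has degree $2j+1$, has normal mean zero, and is nonnegative on $[-b,b]$. So the rule is supported on the other $j$ zeros of $h_{j+1}$. The square of their node polynomial has degree $2j$, integral zero under the rule, and positive normal mean. This is a contradiction, and hence $k_2=2j$.

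The average Hessian is nonzero because $f$ is a nonconstant nondecreasing function of $z^2$. Condition 4.1 holds by Remark 4.1.

*Example 4.2.* For $0<t\le1$ the level set is $\{z:z^2=1\pm t\}$. A rule of degree two must give mass $1/2$ to each value of $z^2$. Its symmetric version has degree three, but the fourth moment is $1+t^2<3$. The level $t=0$ has fourth moment $1$, and levels above $1$ carry no rule of degree two. Thus $k_1=k_2=4$, and Condition 4.1 again holds by Remark 4.1.

The contribution to $E\{f(Z)(Z^2-1)\}$ from $|Z|<1$ exceeds $-0.40$, and that from $|Z|>\sqrt3$ exceeds $0.61$. The remaining contribution is positive, so the average Hessian is nonzero.

*Example 4.3.* The points $-\pi/8+j\pi/2$, for $j=-2,\ldots,3$, are regular zeros of the link. The map $z\mapsto2z/\pi+1/4$ takes them to the integers $-2,\ldots,3$, and it takes $\gamma_1$ to $N(1/4,4/\pi^2)$. The first five moments of this distribution are, to six decimals,
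$$0.250000,\quad0.467785,\quad0.319589,\quad0.648655,\quad0.680261.$$
The expectations of the six Lagrange polynomials are, to five decimals,
$$0.00105,\quad0.09378,\quad0.57057,\quad0.32401,\quad0.00991,\quad0.00069.$$
They are all positive, so they are the weights of a rule of degree five. Proposition A.1 applies with $a=b=6$. That the average Hessian is nonzero is shown in [22].
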